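# The functional $\sup_x F(x,f(x),f'(x))$ with non-differentiable $F$: the exact range of Aronsson's equation

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Consider the functional
$$H(f)=\sup_x F(x,f(x),f'(x))$$
on absolutely continuous functions. We assume that $F(x,y,z)$ and $F_z$ are continuous, that $F_z$ has the sign of $z$, and that $F\to\infty$ as $|z|\to\infty$. Following Aronsson [2], we call $f$ an *a.s. minimal* if it minimizes $H$ on every compact subinterval, with its own boundary values. We call $g(x)=F(x,f(x),f'(x))$ the *energy* of $f$.

Aronsson proved that a.s. minimals are differentiable everywhere. Under the additional assumption $F\in C^1$, he proved that they belong to $C^1$ and satisfy
$$\frac{dg}{dx}\cdot F_z(x,f(x),f'(x))=0, \tag{*}$$
in the sense that $g$ is constant near each point where $f'\neq0$. He found (*) as the formal limit of the Euler equations of $H_n(f)=(\int F^n dx)^{1/n}$.

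Neither conclusion mentions $F_x$ or $F_y$. How much regularity in $x$ and $y$ does each of them need? If (*) can fail, which energies occur? Does the approximation by $H_n$ restore the equation?

The proof in [2] rests on uniqueness for the differential equation $F=\text{constant}$, which suggests a threshold near Lipschitz continuity. A formal computation suggests a different one. Let $F$ be Hölder continuous in $y$ with exponent $\alpha<1$. Suppose that on an interval of length $t$ the mean of $g$ lies $\delta$ below its maximum. Evening out $g$ gains about $\delta$. It also moves the graph by about $t\delta$, which costs at most about $(t\delta)^\alpha$. An a.s. minimal should therefore satisfy
$$\delta\lesssim t^{\alpha/(1-\alpha)},$$
and this forces $g$ to be constant when $\alpha>\frac12$.

In sections 3 and 4 we prove this and show that it is exact. Consider all $F$ as above with a given modulus of continuity $\omega$ in at least one of the variables $x,y$.

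- Equation (*) holds for all their a.s. minimals if and only if $\liminf_{s\to0}\omega(s)/\sqrt s=0$.
- All their a.s. minimals belong to $C^1$ if and only if $\inf_{0<s\le t}\omega(s)\sqrt{t/s}$ satisfies Dini's condition.
- For $\omega(s)=s^\alpha$ with $\alpha\le\frac12$, the possible energies near a point where $f'\ne0$ are exactly the Hölder functions with exponent $\alpha/(1-\alpha)$.

The counterexamples can be chosen to be the unique minimizing functions of every $H_n$. If $F$ has Hölder exponent $\frac12$ and constant $K$ in $y$, the left member of (*) is bounded by $K^2/8$, and this constant is best possible. In section 5 we show that the same threshold, for the dependence on $y$, governs a maximum principle for the energy in any number of independent variables.

Aronsson continued his study in [3]. In several variables, the equation was derived in the viscosity sense in [4], and for suitable $F\in C^1$ in [8]. Existence of a.s. minimals for continuous $F$, under growth conditions, is proved in [1]. The closest results for non-differentiable $F$ are the maximum principles for the energy in [5], where $F$ is independent of $y$, and in [6], where $F$ is radially increasing in $(y,z)$ jointly. We make neither assumption. Our results resemble Onsager's threshold for the Euler equations, where the energy has Hölder exponent $2\alpha/(1-\alpha)$ [10], but we use nothing from that theory.

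## 2. Conditions on $F$ and some auxiliary functions

Let $x$ range over an interval, and let $y,z$ be real. Throughout sections 2–4 we assume:

1) $F$ and $F_z$ are continuous.
2) $zF_z>0$ for $z\ne0$.
3) $F\to+\infty$ as $|z|\to\infty$, for fixed $x$ and $y$.

The letters $I,J$ denote compact intervals of positive length. We use the following facts from [2] (Lemmas 4, 6, 8 and Theorem 7, with the remarks after them). They require no more than conditions 1–3.

A) The supremum in $H$ equals the essential supremum.

B) An a.s. minimal on $I$ has a derivative at every point of $I$, one-sided at the ends. This derivative is bounded, and it is continuous at each of its zeros.

C) If $f$ is an a.s. minimal and $J\ni x$ shrinks to $x$, then $\sup_J g\to g(x)$. In particular, $g$ is upper semicontinuous.

For any bounded upper semicontinuous function $g$, put
$$S(g;J)=\int_J\big(\max_J g-g(x)\big)\,dx .$$
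This is the one-sided oscillation of Coifman and Rochberg [7], applied to $-g$. Clearly
$$0\le\max_J g-\max_{J'}g\le \frac{S(g;J)}{|J'|}\qquad\text{for } J'\subset J. \tag{1}$$

**Definition:** A *modulus* is a continuous, non-decreasing, subadditive function $\omega$ on $[0,\infty)$ which vanishes at $0$ and only there. We say that $F$ has modulus $\omega$ in $y$ if $|F(x,y,z)-F(x,\bar y,z)|\le C\omega(|y-\bar y|)$ on each compact set, with $C$ depending on the set. The definition for $x$ is analogous. The class $\mathfrak C_\omega$ consists of all $F$ which satisfy 1–3 and have modulus $\omega$ in at least one of the variables $x,y$.

With a modulus we associate the functions
$$\rho(t)=\inf_{s>0}\Big(\frac st+\frac{t\,\omega(s)^2}{s}\Big)=\inf_{r>0}\Big(r+\frac{\omega(tr)^2}{r}\Big),\qquad \omega_*(t)=\inf_{0<s\le t}\omega(s)\sqrt{t/s},$$
and the two conditions
$$\liminf_{s\to0}\frac{\omega(s)}{\sqrt s}=0, \tag{2}$$
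$$\int_0^1\frac{\omega_*(t)}{t}\,dt<\infty. \tag{3}$$
Condition (2) says that $\omega_*\equiv0$, so it implies (3). If $\omega(s)/\sqrt s$ is non-increasing, then $\omega_*=\omega$ and (3) is the usual Dini condition.

**Lemma 1:**

a) *$\rho(t)$ is non-decreasing and $\rho(t)/t$ is non-increasing. Further, $\rho$ is continuous and $\rho(0+)=0$.*

b) *$\rho\equiv0$ if (2) holds, and $\rho>0$ otherwise.*

c) *$\rho(t)\le2\omega(t\rho(t))$.*

d) *If $\omega(s)=s^\alpha$ with $0<\alpha\le\frac12$, then $\rho(t)=\rho(1)\,t^{\alpha/(1-\alpha)}$.*

e) *Condition (3) is equivalent to $\int_0^1\rho(t)\,dt/t<\infty$.*

*Proof:* Assertions a) and b) are read off from the two expressions for $\rho$. If $\rho(t)>0$, the choice $r=\rho(t)/2$ gives $\rho(t)^2\le4\omega(t\rho(t)/2)^2$, which proves c). For d), substitute $s=t^{1/(1-\alpha)}s'$.

In e) we may assume that (2) fails, so that $\omega_*>0$. Let $t\le1$ be so small that $\omega_*(t)\le1$. Taking $r=\theta\omega_*(t)$ with $0<\theta\le1$, we get
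$$\rho(t)\le\omega_*(t)+\inf_\theta\frac{\omega(\theta t)^2}{\theta\,\omega_*(t)}=2\omega_*(t).$$
On the other hand, $s/t+t\omega(s)^2/s$ is at least $2\omega(s)\ge2\omega_*(t^2)$ if $s\ge t^2$. It is at least $\omega_*(1)\omega_*(t^2)$ if $s<t^2$. Hence $\rho(t)\ge c\,\omega_*(t^2)$ with $c>0$, and e) follows.

## 3. Necessary conditions for a function to minimize on every interval

### 3 A. *The basic estimate*

Let $f$ be an a.s. minimal on $I$, and let $P\ge1$ be a bound for $|f'|$. Fix a number
$$m>m_0=\max_I F(x,f(x),0),$$
and write $g_m=\max(g,m)$. For $s>0$, let $e_s(x)$ be one of the following two quantities, the same choice being made for all $s$ and $x$:
$$\max\{|F(x,y,z)-F(x,f(x),z)|:\ |y-f(x)|\le s,\ |z|\le2P\}, \tag{4}$$
$$\max\{|F(\xi,f(x),z)-F(x,f(x),z)|:\ \xi\in I,\ |\xi-x|\le s,\ |z|\le2P\}. \tag{5}$$
In both cases $e_s\to0$ uniformly as $s\to0$.

**Lemma 2:** *There are positive constants $s_0,c,C$ such that, for $0<s\le s_0$ and $J\subset I$,*
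$$\int_J e_s\,dx\le cs\quad\text{implies}\quad S(g_m;J)\le Cs.$$

*Proof:* Fix $m_1$ with $m_0<m_1<m$. Let $B>0$ bound $|F_z(x,f(x),z)|$ for $x\in I$ and $|z|\le2P$. Where $g(x)\ge m_1$, we have $|f'(x)|\ge(m_1-m_0)/B$. By conditions 1 and 2 there is therefore a $\lambda>0$ such that, for $0\le\eta\le1$,
$$F\Big(x,f,\frac{f'}{1+\eta}\Big)\le\begin{cases}g(x)-\lambda\eta&\text{if } g(x)\ge m_1,\\ g(x)&\text{always.}\end{cases} \tag{6}$$
Put $c=\lambda/(4P)$ and $C=4PB+2\operatorname{osc}_I g$. Choose $s_0$ so that $e_s\le\min(\lambda/2,(m-m_1)/4)$ for $s\le s_0$.

Suppose that $\int_Je_s\le cs$ but $S(g_m;J)>Cs$, where $J=[a,b]$. Then $M=\max_Jg>m$ and $S(g;J)>Cs$. Put $\eta(x)=(e_s(x)+\varepsilon)/\lambda$, with $\varepsilon>0$ so small that $\eta\le1$ and
$$A=\int_J\eta\,dx\le\frac{s}{2P}.$$
Put also $\zeta(x)=A\,(M-g(x))/S(g;J)$. Then
$$\int_J\zeta\,dx=A,\qquad0\le\zeta\le\tfrac12,\qquad2PB\zeta\le\tfrac12(M-g).$$

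We construct a function $h$ with the same boundary values as $f$ on $J$.

*Case (4).* Let
$$z(x)=\frac{f'}{1+\eta}+\theta\zeta,\qquad\theta=\frac1A\int_J\frac{f'\eta}{1+\eta}\,dx,\qquad h(x)=f(a)+\int_a^xz .$$
Then $|\theta|\le P$, $h(b)=f(b)$ and $|h-f|\le2PA\le s$. In this case write $X(x)=x$.

*Case (5).* Let $X(x)=x+\int_a^x(\eta-\zeta)$. Then $\frac12\le X'\le2$, so $X$ is a bi-Lipschitz map of $J$ onto itself. Also $|X(x)-x|\le s$. Define $h$ by $h(X(x))=f(x)$, and put $z(x)=f'/(1+\eta-\zeta)$.

In both cases $h'(X(x))=z(x)$ a.e., and
$$|z|\le2P,\qquad\Big|z-\frac{f'}{1+\eta}\Big|\le2P\zeta .$$
Consequently, for almost every $x$,
$$F(X,h(X),h'(X))\le F\Big(x,f,\frac{f'}{1+\eta}\Big)+\tfrac12(M-g)+e_s .$$
By (6), the right member is at most $M-\varepsilon$ where $g\ge m_1$, and at most $M-(m-m_1)/4$ elsewhere. Hence $H(h)<M=H(f)$ on $J$, which is a contradiction.

**Theorem 1:** *Suppose that $F\in\mathfrak C_\omega$, that $f$ is an a.s. minimal on $I$, and that $m>\max_IF(x,f(x),0)$. Then there is a constant $L$ such that*
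$$S(g_m;J)\le L\,|J|\,\rho(|J|)\qquad\text{for all } J\subset I. \tag{7}$$

*Proof:* With the appropriate choice between (4) and (5), we have $e_s\le C_1\omega(s)$ for $s\le s_0$. Put $\tau=cs/(C_1\omega(s))$. By Lemma 2,
$$S(g_m;J)\le Cs\qquad\text{whenever }|J|\le\tau .$$
Since $g$ is bounded, this also holds for $s>s_0$ after an increase of $C$.

Now let $t=|J|>\tau$. Divide $J$ into $N=\lceil2t/\tau\rceil\le3t/\tau$ consecutive intervals $J_i$ of length $\ell=t/N\le\tau/2$. Put $M_i=\max_{J_i}g_m$. Applying (1) to $J_i\cup J_{i+1}$, we find $|M_{i+1}-M_i|\le Cs/\ell$. Therefore
$$S(g_m;J)=\sum_i\Big[\ell\big(\max_Jg_m-M_i\big)+S(g_m;J_i)\Big]\le CN^2s\le\frac{9CC_1^2}{c^2}\,\frac{t^2\omega(s)^2}{s}.$$
Thus $S(g_m;J)\le L\,(s+t^2\omega(s)^2/s)$ for every $J$ and every $s>0$. Taking the infimum over $s$ gives (7).

**Theorem 2:** *Suppose that $F\in\mathfrak C_\omega$ and that $f$ is an a.s. minimal.*

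a) *If (3) holds, then $f\in C^1$.*

b) *If (2) holds, then $f\in C^1$ and $g$ is constant on every interval where $f'\ne0$.*

c) *If $\omega(s)=s^\alpha$ with $0<\alpha\le\frac12$, then $g$ is locally Hölder continuous with exponent $\alpha/(1-\alpha)$ on the set where $f'\ne0$.*

*Proof:* By B), it suffices to consider a point $x_0$ with $f'(x_0)\neq0$. Choose $m$ and a compact neighbourhood $I$ of $x_0$ such that $\max_IF(x,f(x),0)<m<g(x_0)$.

We sum over dyadic scales, as in [11]. Let $x\in J\subset I$, and halve $J$ repeatedly, always keeping a half which contains $x$. The maxima of $g_m$ over these intervals tend to $g_m(x)$, by upper semicontinuity. So (1) and (7) give
$$\operatorname{osc}_Jg_m\le2L\sum_{k=0}^\infty\rho(2^{-k}|J|). \tag{8}$$

By Lemma 1, $g_m$ is continuous in case a), constant in case b), and Hölder continuous with exponent $\alpha/(1-\alpha)$ in case c). In each case $g=g_m>m$ near $x_0$. Hence $f'\ne0$ there, and by Darboux's theorem $f'$ has constant sign there. Finally, $f'$ is bounded and $F$ is strictly monotonic in $z$ on each half-axis, so the continuity of $g$ implies that of $f'$.

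### 3 B. *The limiting exponent*

Condition (2) can be replaced by a condition in the mean.

**Theorem 3:** *Suppose that $F=F_0(x,y,z)+V(x,y)$ satisfies 1–3, where $F_0\in C^1$, $V$ is continuous, and the distributional derivative $V_y$ is square integrable on compact sets. Then every a.s. minimal belongs to $C^1$, and its energy is constant on every interval where $f'\neq0$.*

*Proof:* As in the preceding proof, it suffices to show that $g_m$ is constant on $I$. With $e_s$ given by (4), Schwarz's inequality yields, for small $s$ and almost every $x$,
$$e_s(x)\le C_1s+\Big(s\int_{|y-f(x)|\le s}V_y^2\,dy\Big)^{1/2}.$$
Hence $\int_Ie_s^2\,dx=o(s)$.

Fix $\varepsilon>0$ and put $E=e_s+\varepsilon\sqrt s$. For small $s$ we can divide $I$ into consecutive intervals $J_i$ with $cs/4\le\int_{J_i}E\le cs/2$. Then
$$|J_i|\le\frac{c\sqrt s}{2\varepsilon},\qquad\frac1{|J_i|}\le\frac{16}{c^2s^2}\int_{J_i}E^2dx .$$
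Lemma 2 applies to each $J_i\cup J_{i+1}$. With $M_i=\max_{J_i}g_m$, it follows from (1) that
$$\sum_i|M_{i+1}-M_i|\le2Cs\sum_i\frac1{|J_i|}\le\frac{32C}{c^2}\,\varepsilon^2|I|+o(1).$$
As $s\to0$, the maximum over an interval $J_i$ containing a given point $x$ tends to $g_m(x)$. Thus $\operatorname{osc}_Ig_m\le32Cc^{-2}\varepsilon^2|I|$. Since $\varepsilon$ is arbitrary, $g_m$ is constant.

At the exponent $\frac12$, the equation (*) is replaced by an inequality.

**Theorem 4:** *Suppose that $F$ satisfies 1–3 and $|F(x,y,z)-F(x,\bar y,z)|\le K|y-\bar y|^{1/2}$. Let $f$ be an a.s. minimal. Then $g$ is locally Lipschitz on the set where $f'\ne0$, and almost everywhere on that set*
$$\Big|\frac{dg}{dx}\cdot F_z(x,f(x),f'(x))\Big|\le\frac{K^2}{8}.$$

*Proof:* By Theorem 2, $f\in C^1$ and the first assertion holds. Let $b$ be an interior point where $\kappa=g'(b)$ exists, and put $\mu=F_z(b,f(b),f'(b))$. Suppose that $|\kappa\mu|>K^2/8$. After the reflections $x\to-x$ and $y\to-y$, if necessary, we have $\kappa>0$ and $\mu>0$.

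Choose $\varepsilon>0$ with $K^2/(8\mu)+\mu\varepsilon<\kappa$. Put $p(t)=\varepsilon\log(1/t)$, and choose $\tau\in(0,1)$ with $\mu\sqrt{p(\tau)}>K$. Define
$$w(t)=\begin{cases}t\,\tau\,p(\tau)&\text{for } 0\le t\le\tau,\\ t^2p(t)&\text{for }\tau\le t\le1,\end{cases}\qquad Q(t)=K\sqrt{w(t)}-\mu w'(t)-\kappa t .$$
The function $w$ is Lipschitz and vanishes at $0$ and $1$. For $t<\tau$ we have
$$Q\le\tau\big(K\sqrt{p(\tau)}-\mu p(\tau)\big)<0 .$$
For $t>\tau$ we have
$$Q=t\,\big(K\sqrt p-2\mu p+\mu\varepsilon-\kappa\big)\le\tau\Big(\frac{K^2}{8\mu}+\mu\varepsilon-\kappa\Big)<0 .$$

On $[b-r,b]$, define $h(b-rt)=f(b-rt)+r^2w(t)$. Then $h'=f'-rw'(t)$. As $r\to0$, uniformly in $t$,
$$F(x,h,h')\le F(x,f,h')+Kr\sqrt{w(t)}=g(b)+rQ(t)+o(r).$$
For small $r$ this gives $H(h)<g(b)\le H(f)$ on $[b-r,b]$, which is a contradiction.

**Remark:** Example 1 in section 6 shows that Theorem 3 fails if $L^2$ is replaced by $L^p$ with $p<2$, and that the constant in Theorem 4 cannot be improved.

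## 4. Sufficient conditions, and the exact range of the results

We now prove a converse of Theorem 1. The following lemma handles $H$ and all the $H_n$ at once.

**Lemma 3:** *Let $g$ be bounded and upper semicontinuous on $I$. Let $\Omega$ and $\beta$ be continuous and non-negative on $[0,\infty)$, with $\Omega$ non-decreasing and $\beta(0)=0$. Suppose that*
$$S(g;J)+\beta(|J|)\le\int_0^{|J|}\Omega(\beta(s))\,ds\qquad\text{for all } J\subset I. \tag{9}$$
*Let $u$ be absolutely continuous on $[a,b]\subset I$ with $u(a)=u(b)=0$, and put $G=g+u'+\Omega(|u|)$. Then*
$$\int_a^b(G-M)^+dx\ge\int_a^b(g-M)^+dx\qquad\text{for every real } M. \tag{10}$$
*In particular, $\operatorname{ess\,sup}G\ge\operatorname{ess\,sup}g$ on $[a,b]$. If $g\ge0$, then also $\int_a^b(G^+)^n\ge\int_a^bg^n$ for $n=1,2,\dots$*

*Proof:* Almost everywhere on the set where $u=0$, we have $u'=0$ and hence $G\ge g$. It therefore suffices to treat each component of the set where $u\ne0$. The hypotheses are unchanged when $g(x),u(x)$ are replaced by $g(-x),-u(-x)$. So we may assume that $u>0$ on $(a,b)$.

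On the closed set $Z=\{x\in[a,b]:g(x)\ge M\}$ we have
$$(G-M)^+\ge(g-M)^++u' .$$
Since $\int_a^bu'=0$, the inequality (10) will follow if every component $(p,q)$ of $(a,b)\setminus Z$ satisfies
$$\int_p^q(G-M)^+dx\ge u(q)-u(p). \tag{11}$$

This is trivial unless $u(q)>u(p)$. In that case $q\ne b$, so $g(q)\ge M$. Let $\xi$ be the largest point of $[p,q]$ at which
$$u(\xi)\le u(p)+\beta(q-\xi).$$
The point $p$ has this property and $q$ does not, so $t=q-\xi>0$. On $(\xi,q)$ we have $u(x)>\beta(q-x)$. Moreover, $\int_\xi^q(M-g)\le S(g;[\xi,q])$, because $g(q)\ge M$. Hence
$$\int_\xi^q(G-M)\,dx\ge u(q)-u(p)-\beta(t)-S(g;[\xi,q])+\int_0^t\Omega(\beta(s))\,ds .$$
Now (9) gives (11), and (10) is proved.

The statement on essential suprema follows by taking $M=\operatorname{ess\,sup}G$ when this is finite. For $n=1$, take $M=0$. For $n\ge2$, use
$$(v^+)^n=n(n-1)\int_0^\infty(v-M)^+M^{n-2}dM .$$

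In the next theorem, a prescribed function is made minimizing by a penalty on the distance to its graph. Gratwick and Preiss [9] used this device for integral functionals.

**Theorem 5:** *Let $\omega$ be a modulus. Let $g\ge1$ be bounded and upper semicontinuous on $I$, and suppose that, for some $L\geq 0$,*
$$S(g;J)\le L\,|J|\,\rho(|J|)\qquad\text{for all } J\subset I. \tag{12}$$
*Let $f$ be an indefinite integral of $g$. Put $K=4L+5$ and*
$$F(x,y,z)=\varphi(z)+K\omega(|y-f(x)|),\qquad\varphi(z)=\begin{cases}\frac12(1+z^2)&\text{for }|z|\le1,\\|z|&\text{for }|z|\ge1.\end{cases}$$
*Then:*

a) *$F$ satisfies 1–3 and has modulus $\omega$ in both $x$ and $y$.*

b) *$f'=g$ everywhere, and $f$ is an a.s. minimal with energy $g$.*

c) *On every subinterval and for every $n\ge1$, $f$ is the unique minimizing function of $H_n$ with its boundary values.*

d) *$f$ is also an a.s. minimal for $\tilde F=z^2+2PK\omega(|y-f(x)|)$, where $P=\max_Ig$.*

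*Proof:* Assertion a) holds because $\omega$ is subadditive and $f$ is Lipschitz.

When $J\ni x$ shrinks to $x$, we have $\max_Jg\to g(x)$. By (12), the mean of $g$ over $J$ has the same limit. Thus $f'=g$ everywhere, and $F(x,f,f')=g$.

Put $\beta(t)=t\rho(t)$ and $\Omega=(4L+4)\omega$. By Lemma 1 c) and a),
$$\int_0^t\omega(\beta(s))\,ds\ge\frac12\int_0^t\rho(s)\,ds\ge\frac{\rho(t)}{2t}\int_0^ts\,ds=\frac{\beta(t)}4 .$$
So (12) implies (9).

Let $h=f+u$ have the same boundary values as $f$ on a subinterval. Since $\varphi(z)\ge z$, we have $F(x,h,h')\ge G+\omega(|u|)$. Since $F>0$, it follows that $F(x,h,h')\ge G^+$, with strict inequality where $u\ne0$. Lemma 3 now gives b) and c).

For d) we may assume that $\tilde F=\tilde F(x,h,h')\le P^2$ a.e. Then
$$2PK\omega(|u|)=\tilde F-h'^2\le2P\big(\sqrt{\tilde F}-|h'|\big).$$
Hence $\sqrt{\tilde F}\ge G$, and Lemma 3 applies again.

We can now answer the questions of the introduction.

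**Theorem 6:** *Let $\omega$ be a modulus.*

a) *The equation $(*)$ holds for every a.s. minimal of every $F\in\mathfrak C_\omega$ if and only if (2) holds.*

b) *Every a.s. minimal of every $F\in\mathfrak C_\omega$ belongs to $C^1$ if and only if (3) holds.*

c) *A function $g$ on $I$ is the energy of an a.s. minimal $f$ of some $F\in\mathfrak C_\omega$, with $\inf_I g>\max_IF(x,f(x),0)$, if and only if it is bounded, upper semicontinuous and satisfies (12) for some $L$. For $\omega(s)=s^\alpha$ with $0<\alpha\le\frac12$, these are exactly the Hölder functions with exponent $\alpha/(1-\alpha)$.*

*The counterexamples in* a) *and* b) *can be chosen to minimize every $H_n$ uniquely. Alternatively, they can be chosen with $F=z^2+V(x,y)$. In either case $F$ has modulus $\omega$ in both $x$ and $y$.*

*Proof:* Assertion c) follows from Theorems 1 and 5, since a constant may be added to $F$ and $g$. Its last sentence follows from (8) and Lemma 1 d).

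The sufficiency in a) and b) is Theorem 2. For the necessity, it is enough by Theorem 5 to find suitable functions $g$.

If (2) fails, then $\rho(t)\ge\rho(1)t>0$ for $0<t\le1$. Hence the non-constant function $g=1+x$ satisfies (12) on $[0,1]$. This proves a).

Suppose that (3) fails. By Lemma 1 e),
$$R(t)=\int_t^1\frac{\rho(s)}s\,ds\to\infty\quad\text{as }t\to0 .$$
For $j\ge1$, put $x_j=2^{-j}$, $r_j=4^{-j}/8$ and $I_j=[x_j-r_j,x_j+r_j]$. Define
$$\psi_j(x)=\min\Big(1,\big(R(|x-x_j|)-R(r_j)\big)^+\Big),\qquad\psi_j(x_j)=1 .$$
Each $\psi_j$ is continuous and vanishes outside $I_j$. The distance from $I_j$ to every other $I_k$ is at least $2^{-j-2}$.

Let $g=2-\sum\psi_j$ on $[-1,1]$. Then $1\le g\le2$, and $g$ is continuous away from $0$. Since $g(0)=2$ and $g(x_j)=1$, it is upper semicontinuous but discontinuous at $0$. It remains to verify (12). Let $t=|J|$.

Suppose first that $J$ meets no $I_k$ other than $I_j$. Let $\ell$ be the largest distance from $x_j$ to a point of $J$. Then
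$$S(g;J)\le\int_J\big(R(|x-x_j|)-R(\ell)\big)\,dx .$$
If $\ell\ge2t$, this is at most $t\rho(t)$, because $|R'(s)|\le\rho(t)/t$ for $s\ge t$. If $\ell<2t$, it is at most
$$2\int_0^\ell(R(s)-R(\ell))\,ds=2\int_0^\ell\rho(s)\,ds\le8t\rho(t).$$

Suppose next that $J$ meets at least two of the intervals. Then $2^{-j}\le4t$ for each $I_j$ which it meets. Since $t\le2$,
$$S(g;J)\le\sum_{2^{-j}\le4t}2r_j\le6t^2\le\frac{12}{\rho(2)}\,t\rho(t).$$

Thus (12) holds, and Theorem 5 gives an a.s. minimal whose derivative is the discontinuous function $g$. This proves b).

**Remark:** If $\omega(s)=(\log1/s)^{-\gamma}$ for small $s$, all a.s. minimals belong to $C^1$ precisely when $\gamma>1$. In particular, the differentiability in Theorem 7 of [2] cannot be improved to continuous differentiability under the hypotheses of that theorem.

## 5. Several independent variables

Let $D\subset\mathbb R^d$ be open, $d\ge1$. Let $F(x,y,z)$ be defined on $D\times\mathbb R\times\mathbb R^d$. We assume that $F$ and $F_z$ are continuous and that $z\cdot F_z>0$ for $z\ne0$. No convexity is required.

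A locally Lipschitz function $f$ is now called an a.s. minimal if
$$\operatorname*{ess\,sup}_WF(x,f,Df)\le\operatorname*{ess\,sup}_WF(x,h,Dh)$$
for every open $W\Subset D$ and every Lipschitz function $h$ on $\overline W$ with $h=f$ on $\partial W$. Put $g=F(x,f,Df)$ and
$$g^*(x)=\lim_{r\to0}\operatorname*{ess\,sup}_{|\xi-x|<r}g(\xi).$$
Then $g^*$ is upper semicontinuous and $g\le g^*$ a.e.

**Theorem 7:** *Suppose that $F$ satisfies the conditions of this section and has modulus $\omega$ in $y$, where $\omega$ satisfies (2). Then, for every a.s. minimal $f$ and every open $U\Subset D$,*
$$\operatorname*{ess\,sup}_Ug\le\max\Big(\max_{\partial U}g^*,\ \max_{\overline U}F(x,f(x),0)\Big). \tag{13}$$
*For every $d\ge1$, the assertion is false for each modulus which does not satisfy (2).*

*Proof:* We cut off near $\partial U$, as in [6], and let the value of $f$ play the part that $x$ played in section 3.

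Denote the right member of (13) by $m_0$, and take $m_0<m_1<m$. The set $\{x\in\overline U:g^*(x)\ge m_1\}$ is a compact subset of $U$. Choose $\chi\in C_c^\infty(U)$ with $0\le\chi\le1$ and $\chi=1$ near this set.

As in Lemma 2, $|Df|$ is bounded away from zero on the part of $U$ where $g\ge m_1$. So there are $\lambda,B>0$ such that, a.e. on that part and for $0\le\eta\le\frac12$,
$$F(x,f,(1-\eta)Df)\le g-\lambda\eta,\qquad F(x,f,(1+\eta)Df)\le g+B\eta .$$

Fix $\varepsilon>0$, and put $\eta=\varepsilon\sqrt s$ and $\tau=\sqrt s/\varepsilon$. By (2) there are arbitrarily small $s$ for which a change of $y$ by at most $s$ changes $F$ by at most $\lambda\eta/2$, on the compact set of arguments which occurs below. We use only such $s$. For integers $k$, let
$$U_k=\{x\in U:k\tau<f(x)<(k+1)\tau\},\qquad M_k=\max\big(m,\operatorname*{ess\,sup}_{U_k}g\big),$$
with $M_k=m$ if $U_k$ is empty. On each level set of $f$ in $U$, we have $Df=0$ a.e., and hence $g\le m_0$ a.e.

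We claim that, for small $s$,
$$|M_{k+1}-M_k|\le(B+\lambda)\eta\qquad\text{for all }k. \tag{14}$$
Suppose that $M_{k+1}-M_k>(B+\lambda)\eta$. Put
$$W=\{x\in U:k\tau<f<(k+2)\tau\},\qquad h=f+\eta\chi\cdot\big(\tau-|f-(k+1)\tau|\big)^+ .$$
Then $h=f$ on $\partial W$, $|h-f|\le s$ and $|Dh-Df|\le\eta|Df|+s|D\chi|$. If $s$ is small, independently of $k$, it follows that $F(x,h,Dh)\le m$ a.e. where $g<m_1$.

At almost every point where $g\ge m_1$, we have $Dh=(1+\eta)Df$ in $U_k$ and $Dh=(1-\eta)Df$ in $U_{k+1}$. In both cases
$$F(x,h,Dh)\le M_{k+1}-\lambda\eta/2 .$$
Since $m<M_{k+1}\le\operatorname{ess\,sup}_Wg$, this contradicts the minimality of $f$. If instead $M_k-M_{k+1}>(B+\lambda)\eta$, we reverse the sign of $h-f$ and argue in the same way. This proves (14).

The non-empty sets $U_k$ lie among at most $\tau^{-1}\operatorname{osc}_Uf+2$ consecutive indices. Hence
$$\operatorname*{ess\,sup}_Ug\le\max_kM_k\le m+(B+\lambda)\big(\varepsilon^2\operatorname{osc}_Uf+2\eta\big).$$
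Let $s\to0$, then $\varepsilon\to0$, and finally $m\to m_0$. This gives (13).

The last assertion is proved in Example 2.

## 6. Examples

The first two examples show that Theorems 3, 4 and 7 are sharp. The third explains why the method of [2] does not reach the exponent $\frac12$.

**Example 1:** Let $\sigma(x)$ have Lipschitz constant at most $1$, and put
$$F=z^2+\sigma(x)+4\sqrt{|y-x|},\qquad f(x)=x .$$
Then $g=1+\sigma$, so $S(g;J)\le|J|^2/2$. For $h=f+u/2$ we have
$$F(x,h,h')=g+u'+\sqrt{8|u|}+\tfrac14u'^2 .$$
Condition (9) holds with $\Omega(s)=\sqrt{8s}$ and $\beta(t)=t^2/2$, since its right member equals $|J|^2$. By Lemma 3, $f$ is an a.s. minimal.

Now take $\sigma(x)=x$ on $[0,1]$. Here $K=4$, and
$$\frac{dg}{dx}\cdot F_z=2=\frac{K^2}{8}\qquad\text{at every point.}$$
So equality occurs in Theorem 4. Also, $F_y$ is locally in $L^p$ for every $p<2$, so the exponent $2$ in Theorem 3 cannot be lowered. Lemma 3 and the term $\frac14u'^2$ show further that $f$ is the unique minimizing function of every $H_n$. The minimizing functions of $H_n$ thus form a constant sequence, and their limit violates (*) everywhere.

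**Example 2:** In $\mathbb R^d$, put
$$F=|z|^2-|x|+4\sqrt{|y-x_1|},\qquad f(x)=x_1 .$$
Let $h$ be a competing function on $W$. We have $|Dh|^2\ge(\partial h/\partial x_1)^2$. So Example 1 applies to each segment in which $W$ meets a line parallel to the $x_1$-axis. By Fubini's theorem, $f$ is an a.s. minimal.

Its energy is $1-|x|$. For $U=\{|x|<\frac12\}$, the left member of (13) equals $1$ and the right member equals $\frac12$. If $\omega$ does not satisfy (2), then $\sqrt s\le C\omega(s)$ on bounded intervals, so $F$ has modulus $\omega$ in $y$. This completes the proof of Theorem 7.

**Example 3:** Let $\frac12<\alpha<1$ and $F=z^2-|y-x|^\alpha$ on $0\le x\le1$. The function $f(x)=x$ is monotonic and has constant energy $1$, so it is minimizing by Theorem 5 of [2].

Put $v=\varepsilon\,(x(1-x))^{1/(1-\alpha)}$. For small $\varepsilon>0$ we have $2v'+v'^2\le v^\alpha$, and so $H(f+v)\le1$. Hence $f$ is not the only minimizing function. The uniqueness statement through which (*) is derived in [2] (Theorem 6 there) therefore fails for this $F$. By our Theorem 2, all its a.s. minimals nevertheless satisfy (*).
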